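\documentclass{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hh}{\widetilde{h}}
\newcommand{\FF}{\widetilde{F}}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\Nr}{N_{\mathrm{ran}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Complexity of the smoothing gradient flow]{Deterministic and Randomized Complexity of Integrating the Smoothing Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
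\begin{abstract}
The smoothing gradient flow descends a smooth approximation of a nonsmooth convex function while the smoothing parameter $\mu(t)$ decreases. This paper asks how many gradient evaluations are needed to compute its state at time $T$ with error $\eps$, in the worst case over all dimensions and all Lipschitz continuous smooth approximations with parameters $(\alpha,\beta)$. For power-law schedules, under explicit bounds on the smooth term, the initial distance, and $\eps$, the optimal number has order $\sqrt{\alpha\beta}\,T/\eps$ for randomized algorithms. Deterministic algorithms need the additional term $(\int\sqrt{\beta|\dot\mu|}\,dt)^2/\eps^2$. Both orders are uniform in $T$, have no logarithmic gap, and are attained by explicit schemes. For every continuously differentiable schedule with $\dot\mu<0$, the randomized cost as $\eps\to0$ is $(\int(\alpha\beta|\dot\mu|/\mu)^{1/3}dt)^{3/2}/\eps$ up to absolute constants. For approximations that are jointly convex in the state and $\mu$, the dependence on $\eps$ improves to $\eps^{-1/2}$ for power-law schedules, bounded initial distance, and moderate accuracy.
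\end{abstract}
\maketitle

\section{Introduction}
Smoothing makes gradient methods available for a nonsmooth convex function by replacing it with an approximation of accuracy $\beta\mu$ whose gradient is $(\alpha/\mu)$-Lipschitz \cite{Ne05,Be17}. Letting $\mu$ decrease in time gives differential equations whose objective values converge to the optimal value of the original problem \cite{Qu22,TNT,Ad26}. These equations become stiffer as time passes. A rate in the time variable therefore says little until the cost of reaching time $T$ is known.

Toyoda, Nishioka, and Tanaka \cite{TNT} raised this issue for the smoothing gradient flow and proposed to measure time by gradient evaluations. They converted time into steps through the forward Euler scheme with stepsize $1/(L+\alpha/\mu)$. For $\mu(t)\propto t^{-p}$, this assigns a cost of order $T^{1+p}$ to time $T$. On that grid their bounds for the exact and the discrete trajectories agree, and they expected no gain from implicit or more accurate integration. The essential convergence rate of Ushiyama, Sato, and Matsuo \cite{Us22} similarly rests on a fixed bounded stability domain. Neither work determines the cost of the flow when every algorithm is allowed.

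Optimal deterministic and randomized orders are known for initial value problems with a fixed Lipschitz constant and horizon \cite{Ka87,He08}. The smoothing vector field is $1/2$-H\"older in time, so the upper bounds $\mathcal{O}(\eps^{-2})$ for the Euler scheme and $\mathcal{O}(\eps^{-1})$ for a randomized Runge--Kutta scheme follow from that theory \cite{Kr17}. Its constants grow exponentially with the product of the Lipschitz constant and the horizon, and thus do not give the dependence on $T$. The stiffness-independent estimates in \cite{No00,Ei19} count implicit steps rather than gradients. Explicit stabilized schemes \cite{Ef18,Al26} provide upper bounds only. Acceleration for time-varying convex objectives is studied in \cite{Ka26}, where the target is the objective gap and not the trajectory.

Let $\Nd(\eps)$ and $\Nr(\eps)$ be the optimal worst-case numbers of evaluations for deterministic and randomized algorithms. They are governed by two functionals of the schedule:
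\begin{equation}\label{AB}
\cA=\Bigl(\int_{t_0}^T\bigl(\alpha\beta|\dot\mu|/\mu\bigr)^{1/3}dt\Bigr)^{3/2},
\qquad
\cB=\Bigl(\int_{t_0}^T\sqrt{\beta|\dot\mu|}\,dt\Bigr)^{2}.
\end{equation}
The contributions are the following.
\begin{enumerate}
\item For power-law schedules, with the bounds on $L$, the initial distance, and $\eps$ stated in Theorem~\ref{power},
\[
\Nr(\eps)\asymp\frac{\sqrt{\alpha\beta}\,T}{\eps},\qquad
\Nd(\eps)\asymp\frac{\sqrt{\alpha\beta}\,T}{\eps}+\frac{\cB}{\eps^2},
\]
with constants depending only on $p$. In this range, the optimal randomized cost is linear in the elapsed time, despite the growing stiffness.
\item For every $C^1$ schedule with $\dot\mu<0$, $\Nr(\eps)\asymp\cA/\eps$ as $\eps\to0$. If the horizon is not too short, also $\Nd(\eps)\asymp\cB/\eps^2$ (Theorem~\ref{general}). In this limit, the forward Euler scheme on a suitable grid is optimal among deterministic methods up to a constant, even if an implicit step costs one evaluation. Randomization gives a quadratic gain.
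\item For power-law schedules and jointly convex approximations, such as the Huber and log-sum-exp functions, the cost is proportional to $\eps^{-1/2}$ in the range of Theorem~\ref{joint}. The bounds match for $p<1$ and differ by $\log^{1/4}(T/t_0)$ for $p=1$.
\end{enumerate}

Several ingredients are borrowed. The stabilized step below is of Du Fort--Frankel type \cite{Du53}; see also \cite{Sh10}. The randomized step is the scheme of \cite{Kr17}. The error analysis combines a posteriori estimates in the spirit of \cite{No00} with averaged affine minorants, as in \cite{Ne05}. The deterministic lower bound uses the classical device of perturbations between sample points. The randomized one uses smoothed maxima of affine functions \cite{Ne83,Gu15}, random directions \cite{Wo17}, and a wall against distant queries \cite{Bu19}. Here many such functions are switched on in turn by $\mu$, in such a way that their costs add.

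\section{Notations}
\begin{itemize}
\item The norm is Euclidean, $\nabla$ is the gradient in the state variable, and $a_+=\max\{a,0\}$.
\item The letters $c$ and $C$ denote small and large positive constants. They are absolute in Section~\ref{main} and depend only on $p$ in Section~\ref{comparison}. The relation $a\asymp b$ means $cb\le a\le Cb$.
\item A \emph{minorant} of $\phi$ is an affine function $\ell\le\phi$, and its \emph{slope} is its gradient. If $\phi$ is convex and $K$-smooth and $\ell$ is a minorant with slope $g$, then
\begin{equation}\label{gap}
\|\nabla\phi(x)-g\|^2\le2K\bigl(\phi(x)-\ell(x)\bigr),
\end{equation}
as is seen by taking a gradient step on the nonnegative function $\phi-\ell$. This implies the cocoercivity inequality $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le K\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}$.
\end{itemize}

\section{Problem Formulation}
The class of approximations is that of \cite[Definitions 1 and 2]{TNT}.
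\begin{definition}\label{smoothing}
A function $\hh:\R^d\times(0,\infty)\to\R$ is a \emph{Lipschitz continuous smooth approximation} of a convex function $h$, with parameters $\alpha,\beta>0$, if $\hh(\cdot,\mu)$ is convex and $(\alpha/\mu)$-smooth, $-\beta\le\partial_\mu\hh\le0$, and $\hh(x,\mu)\to h(x)$ as $\mu\to0$.
\end{definition}

Let $f$ be convex and $L$-smooth, and suppose that $F=f+h$ has a minimizer $x^*$, with value $F^*$ and $\|x_0-x^*\|\le R$. A \emph{schedule} is a positive $C^1$ function $\mu$ on $[t_0,T]$ with $\dot\mu<0$. Put
\[
\mu_0=\mu(t_0),\qquad \FF=f+\hh,\qquad \Phi(x,t)=\FF(x,\mu(t)),\qquad L(t)=L+\alpha/\mu(t).
\]
The smoothing gradient flow is the unique solution of
\[
\dot x(t)=-\nabla\Phi(x(t),t),\qquad x(t_0)=x_0.
\]

\begin{definition}
An \emph{evaluation}, or query, at $(x,\mu)\in\R^d\times(0,\infty)$ returns the values and gradients of $f$ and $\hh(\cdot,\mu)$ at $x$. An algorithm knows $d,x_0,\alpha,\beta,L,R$, and the schedule. It makes adaptive queries at arbitrary points and outputs $\hat x$. The number $\Nd(\eps)$ is the least $N$ such that, in every dimension, a deterministic algorithm with at most $N$ queries achieves $\|\hat x-x(T)\|\le\eps$ on every instance. The number $\Nr(\eps)$ is defined in the same way for randomized algorithms and the criterion $\EE\|\hat x-x(T)\|^2\le\eps^2$.
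\end{definition}

Definition~\ref{smoothing} gives, for $t\le t'$,
\begin{equation}\label{mono}
0\le\Phi(\cdot,t')-\Phi(\cdot,t)\le\beta\bigl(\mu(t)-\mu(t')\bigr),\qquad F-\beta\mu(t)\le\Phi(\cdot,t)\le F.
\end{equation}
In particular, a minorant at one time is a minorant at all later times. Convexity gives $\frac{d}{dt}\|x(t)-x^*\|^2\le2\beta\mu(t)$, and \eqref{gap} applies to the constant minorant $F^*-\beta\mu(t)$. Hence
\begin{equation}\label{apriori}
\|x(t)-x^*\|^2\le2D^2,\qquad \|\nabla\Phi(x^*,t)\|^2\le2L(t)\beta\mu(t),\qquad D^2:=R^2+\beta\int_{t_0}^T\mu\,dt.
\end{equation}
Finally, let $z(t)$ move with velocity $-g$, and let $\ell$ be affine with slope $g$. Convexity of $\Phi(\cdot,t)$ gives
\begin{equation}\label{compare}
\frac12\frac{d}{dt}\|z(t)-x(t)\|^2\le\bigl[\Phi(z(t),t)-\ell(z(t))\bigr]-\bigl[\Phi(x(t),t)-\ell(x(t))\bigr].
\end{equation}

\section{Main Results: Complexity Analysis}\label{main}
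\subsection{Two Explicit Steps}
Fix a grid $t_0<\dots<t_N=T$ and numbers $L_k\ge L(t_{k+1})$. Write $\Phi_k=\Phi(\cdot,t_k)$, $\mu_k=\mu(t_k)$, and
\[
s_k=t_{k+1}-t_k,\qquad \delta_k=\beta(\mu_k-\mu_{k+1}),\qquad \tau_k=s_k+L_ks_k^2,\qquad \lambda_k=s_k/\tau_k.
\]
The schemes start from $x_0$ and $g_0=\nabla\Phi_0(x_0)$. A \emph{stabilized step} uses one evaluation and allows any $s_k$:
\begin{equation}\tag{S}
g_{k+1}=(1-\lambda_k)g_k+\lambda_k\nabla\Phi_{k+1}(x_k-s_kg_k),\qquad x_{k+1}=x_k-s_kg_{k+1}.
\end{equation}
A \emph{randomized step} draws $\theta_k$ uniformly from $[t_k,t_{k+1}]$ and uses two evaluations:
\begin{equation}\tag{R}
x_{k+1}=x_k-s_k\nabla\Phi\bigl(x_k-(\theta_k-t_k)g_k,\theta_k\bigr),\qquad g_{k+1}=\nabla\Phi_{k+1}(x_{k+1}).
\end{equation}

For the analysis, a minorant $\ell_k$ of $\Phi_k$ with slope $g_k$ is attached to each iterate. Initially and after a step (R), it is the tangent at the iterate. After a step (S), it is $\ell_{k+1}=(1-\lambda_k)\ell_k+\lambda_k\hat\ell$, where $\hat\ell$ is the tangent of $\Phi_{k+1}$ at $x_k-s_kg_k$. Define
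\begin{align*}
E_k&=x_k-x(t_k),& e_k&=\Phi_k(x_k)-\ell_k(x_k)\ge0,\\
P_k&=\|g_k\|^2-\|g_{k+1}\|^2,& U_k&=\Phi_k(x_k)+\beta\mu_k-F^*\ge F(x_k)-F^*.
\end{align*}

\begin{lemma}\label{stepS}
In a step (S), the number $a_k=e_k+\delta_k+\tau_kP_k/2$ is nonnegative, and
\begin{align}
e_{k+1}&\le(1-\lambda_k)a_k,\label{S1}\\
\|E_{k+1}\|^2&\le\|E_k\|^2+s_k(a_k+e_k+3\delta_k),\label{S2}\\
U_{k+1}&\le U_k-s_k\|g_{k+1}\|^2+\tfrac12L_ks_k^2P_k.\label{S3}
\end{align}
\end{lemma}
\begin{proof}
Let $\hat g$ be the slope of $\hat\ell$, let $v=g_{k+1}-g_k=\lambda_k(\hat g-g_k)$, and let $b=\Phi_{k+1}(x_k)-\hat\ell(x_k)\ge0$. The point $x_{k+1}$ differs from the tangency point by $-s_kv$, so
\begin{equation}\label{upper}
\Phi_{k+1}(x_{k+1})\le\hat\ell(x_{k+1})+\tfrac12L_ks_k^2\|v\|^2.
\end{equation}
Since $-2\ip{v}{g_{k+1}}=P_k-\|v\|^2$, inequality \eqref{mono} gives
\begin{equation}\label{difference}
(\hat\ell-\ell_k)(x_{k+1})=(\hat\ell-\ell_k)(x_k)-\tau_k\ip{v}{g_{k+1}}\le a_k-b-\tfrac12\tau_k\|v\|^2.
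\end{equation}
Together with $L_ks_k^2=(1-\lambda_k)\tau_k$, these inequalities yield $0\le e_{k+1}\le(1-\lambda_k)(a_k-b)$. Thus $a_k\ge b\ge0$ and \eqref{S1} holds.

The convex function $\Phi_{k+1}-\ell_{k+1}$ is at most $(1-\lambda_k)(e_k+\delta_k)+\lambda_kb$ at $x_k$, and equals $e_{k+1}$ at $x_{k+1}$. Its mean on the segment between them is therefore at most $(a_k+e_k+\delta_k)/2$. Apply \eqref{compare} with $z(t)=x_k-(t-t_k)g_{k+1}$ and $\ell=\ell_{k+1}$. By \eqref{mono}, its right side is at most $(\Phi_{k+1}-\ell_{k+1})(z(t))+\delta_k$. Integration gives \eqref{S2}.

Finally, $\hat g=g_{k+1}+L_ks_kv$, so the right side of \eqref{upper} equals $\hat\ell(x_k)-s_k\|g_{k+1}\|^2+\frac12L_ks_k^2P_k$. Since $\hat\ell(x_k)\le\Phi_k(x_k)+\delta_k$, this gives \eqref{S3}.
\end{proof}

The next lemma replaces the local term $s_k\delta_k$ by $L_ks_k^2\delta_k$ when the step is short.

\begin{lemma}\label{stepR}
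Consider a step (R) with $g_k=\nabla\Phi_k(x_k)$ and $L_ks_k\le1/4$. On $[t_k,t_{k+1}]$, put $y(t)=x_k-(t-t_k)g_k$, $g(t)=\nabla\Phi(y(t),t)$, and $\Gamma_k=\max_t\|g(t)-g_k\|^2$. Then
\begin{align}
\EE_{\theta_k}\|E_{k+1}\|^2&\le\|E_k\|^2+2s_k^2\Gamma_k,\label{R1}\\
\Gamma_k&\le L_k(8\delta_k+2s_kP_k),\label{R2}\\
U_{k+1}&\le U_k+6\delta_k-\tfrac12s_k\|g_{k+1}\|^2+6L_ks_k^2P_k.\label{R3}
\end{align}
The last two inequalities hold for every value of $\theta_k$.
\end{lemma}
\begin{proof}
Let $z(t)=x_k-\int_{t_k}^tg$. The iterate $x_{k+1}$ has mean $z(t_{k+1})$ and variance at most $s_k^2\Gamma_k$. With $v=g(t)-\nabla\Phi(x(t),t)$, cocoercivity gives
\[
\frac12\frac{d}{dt}\|z-x\|^2=-\ip{v}{y-x}-\ip{v}{z-y}\le\frac{L_k}4\|z-y\|^2\le\frac{L_k}4s_k^2\Gamma_k.
\]
This proves \eqref{R1}.

Let $y_1=y(t_{k+1})$ and $b=\Phi_k(y_1)-\Phi_k(x_k)+s_k\|g_k\|^2$. The tangent of $\Phi_k$ at $x_k$ is a minorant of $\Phi(\cdot,t)$. By convexity and \eqref{mono}, its gap at $y(t)$ is at most $b+\delta_k$. Thus $\Gamma_k\le2L_k(b+\delta_k)$ by \eqref{gap}. Moreover, $\|y_1-x_{k+1}\|\le s_k\sqrt{\Gamma_k}$, whence $\|g_{k+1}-g_k\|\le\frac54\sqrt{\Gamma_k}$. Bounding $\Phi_{k+1}(y_1)$ from above and $\Phi_{k+1}(x_k)$ from below through the tangent at $x_{k+1}$ gives
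\[
b\le\delta_k+s_k\ip{g_k-g_{k+1}}{g_k}+\tfrac12L_ks_k^2\Gamma_k\le\delta_k+\tfrac12s_kP_k+s_k\Gamma_k.
\]
Since $2L_ks_k\le1/2$, inequality \eqref{R2} follows.

The same tangent gives $U_{k+1}\le U_k-s_k\ip{g_{k+1}}{g(\theta_k)}$. Since $\|g_{k+1}-g(\theta_k)\|\le\frac94\sqrt{\Gamma_k}$, the right side is at most $U_k-\frac12s_k\|g_{k+1}\|^2+3s_k\Gamma_k$. Substituting \eqref{R2} proves \eqref{R3}.
\end{proof}

\subsection{Hard Instances}
All instances in this subsection have $f=0$ and $x_0=x^*=0$. They are admissible for every $L,R\ge0$, and their cost is caused by the smoothing alone.

Fix a smooth function $\chi:\R\to[0,1]$ with compact support in $(0,1)$, equal to $1$ on $[1/4,3/4]$, and with $|\chi'|\le5$. Let $I_1,\dots,I_n\subset[t_0,T]$ be closed intervals with disjoint interiors, called \emph{windows}. Define $\chi_i(\mu(t))=\chi((t-\min I_i)/|I_i|)$, and set $\chi_i=0$ outside the range of the schedule. Heights $\Delta_i$ are called \emph{admissible} if
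\[
0<\Delta_i\le\bar\Delta_i:=\tfrac1{20}\beta|I_i|\min_{I_i}|\dot\mu|.
\]
For such heights, $|\Delta_i\chi_i'(\mu)|\le\beta/4$.

\begin{lemma}\label{lowerR}
For admissible heights, put
\[
\nu_i=\max_{I_i}\frac{\mu}{\alpha},\qquad m_i=\max\Bigl\{1,\Bigl\lfloor\sqrt{|I_i|/(8\nu_i)}\Bigr\rfloor\Bigr\},\qquad M=\sum_im_i,\qquad Z^2=2^{-11}\min_i\frac{\Delta_i|I_i|^2}{m_i^3\nu_i}.
\]
In sufficiently large dimension, every randomized algorithm with at most $M/2$ queries has $\EE\|\hat x-x(T)\|^2\ge MZ^2/4$ on some instance.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $u_{ij}$, $1\le i\le n$, $1\le j\le m_i$, be orthonormal. Put
\[
\gamma_i=\frac{\Delta_i}{4m_i},\qquad G_i^2=\frac{\gamma_i}{2\nu_i},\qquad G=\max_iG_i,\qquad c_{ij}(\mu)=\Delta_i\chi_i(\mu)-j\gamma_i.
\]
Since $|I_i|\min_{I_i}|\dot\mu|\le\alpha\nu_i$, one has $G^2\le\alpha\beta/160$. Choose $r_0$ larger than both $G(T-t_0+\mu_0/\alpha)$ and $\sum_im_i\Delta_i/G_i$. Define
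\begin{align*}
H(y,\mu)&=\max\Bigl\{0,\ 2G(\|y\|-r_0),\ \max_{i,j}\bigl[G_i\ip{u_{ij}}{y}+c_{ij}(\mu)\bigr]\Bigr\},\\
\hh(x,\mu)&=\min_y\Bigl\{H(y,\mu)+\frac{\alpha}{2\mu}\|x-y\|^2\Bigr\}-\frac{\beta\mu}4.
\end{align*}
The second entry of the maximum is called the wall. Put $\nu=\mu/\alpha$. The minimizer $y$ satisfies
\begin{equation}\label{prox}
\nabla\hh(x,\mu)=\frac{x-y}{\nu}=\sum_{i,j}w_{ij}G_iu_{ij}+2Gw\frac{y}{\|y\|},
\end{equation}
where the last term is absent if the wall is inactive. The weights $w_{ij}$, $w$, and the weight of the zero entry form a probability vector supported on the active entries.

These weights are unique. Indeed, let $w'_{ij},w'$ be the difference of two choices. Then \eqref{prox} gives $|w'_{ij}|\le2G|w'|/G_i$. Pairing with $y$ and using the equality of the active values gives $\sum w'_{ij}c_{ij}=2Gr_0w'$. As $|c_{ij}|\le\Delta_i$, the choice of $r_0$ forces all differences to vanish. Danskin's theorem, applied to the dual maximization over the weights, now gives
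\begin{equation}\label{dmu}
\partial_\mu\hh=\sum_{i,j}w_{ij}\Delta_i\chi_i'(\mu)-\frac{\|\nabla\hh\|^2}{2\alpha}-\frac\beta4\in\Bigl[-\frac{3\beta}4,0\Bigr].
\end{equation}
As a Moreau envelope, $\hh(\cdot,\mu)$ is convex and $(\alpha/\mu)$-smooth. Its limit $h$ is nonnegative and vanishes at $0$. The instance is therefore admissible.

\emph{The flow.} Without the wall, the flow has speed at most $G$, and its proximal points have norm less than $r_0$. The wall thus has no effect on the flow. Put $b_{ij}(t)=-G_i\ip{u_{ij}}{x(t)}$, and let $\Lambda\ge0$ be the value of $H$ at the proximal point. By \eqref{prox},
\[
\dot b_{ij}=G_i^2w_{ij}=(c_{ij}-b_{ij}-\Lambda)_+/\nu,
\]
where $\sum w_{ij}\le1$, with equality if $\Lambda>0$. Hence $b_{ij}$ is nonnegative, nondecreasing, and moves only during $I_i$. Whenever $b_{ij'}-b_{ij}>\Delta_i/4$, the formula gives $\dot b_{ij'}\le\dot b_{ij}$. Therefore $|b_{ij'}-b_{ij}|\le\Delta_i/4$ at all times.

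Suppose that $b_{ij}(T)<\Delta_i/4$. On the middle half of $I_i$, one has $c_{ij}-b_{ij}>\Delta_i/2>\nu G_i^2$, which forces $\Lambda>0$. Consequently,
\[
\frac{m_i\Delta_i}2>\sum_{j'}b_{ij'}(T)\ge\frac{G_i^2|I_i|}2=\frac{\Delta_i|I_i|}{16m_i\nu_i}.
\]
If $|I_i|\ge8\nu_i$, then $8m_i^2\nu_i\le|I_i|\le32m_i^2\nu_i$, so this is impossible and $b_{ij}(T)\ge\Delta_i/4$. If $|I_i|<8\nu_i$, then $m_i=1$, and $b_{i1}(T)\ge\Delta_i|I_i|/(32\nu_i)$ whether or not the supposition holds. In both cases,
\begin{equation}\label{displacement}
|\ip{u_{ij}}{x(T)}|\ge Z\qquad\text{for all }i,j.
\end{equation}

\emph{One direction per query.} Choose the orthonormal family uniformly at random. Run the algorithm against the following auxiliary oracle, which keeps an initially empty set of revealed vectors. If a query $(x,\mu)$ has $\chi_i(\mu)>0$, the oracle reveals the unrevealed $u_{ij}$ with the least $j$, if there is one. It then answers for the function $H'$ obtained from $H$ by deleting all unrevealed affine entries.

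Given the past of this run, the unrevealed vectors are a uniform orthonormal family in the orthogonal complement of the revealed ones. For a query or the output, let $x^\perp$ be its component in that complement just before it is submitted. Each unrevealed $u$ satisfies $\EE\ip{u}{x}^2\le\|x^\perp\|^2/(d-M)$, conditionally on the past. For any fixed $\zeta\in(0,1/2)$, Markov's inequality and a union bound show that
\begin{equation}\label{good}
|\ip{u}{x}|\le\zeta\|x^\perp\|\quad\text{for every submitted $x$ and every $u$ not yet revealed}
\end{equation}
with probability tending to one as $d\to\infty$, uniformly over algorithms.

Put $r_1=2r_0+\max_i\Delta_i/G$, and take $8Gr_1\zeta<\min_i\gamma_i$. Assume \eqref{good}, and let $y$ be the proximal point of $H'$ at a query. It will be shown that $H(y,\mu)=H'(y,\mu)$. If $\|y\|>r_1$, the wall exceeds every affine entry, so this is clear. Otherwise, \eqref{prox} for $H'$ gives
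\[
y=\rho\Bigl(x-\nu\sum_{\text{revealed}}w_{ij}G_iu_{ij}\Bigr),\qquad 0<\rho\le1.
\]
At most one vector has just been revealed. Projecting away all revealed vectors thus gives $\|y\|\ge\rho\|x^\perp\|/2$. Hence each deleted entry, evaluated at $y$, is within $2Gr_1\zeta$ of its offset $c_{ij}(\mu)$. If $\chi_i(\mu)=0$, that entry is negative. If $\chi_i(\mu)>0$, some $u_{ij'}$ with $j'<j$ has just been revealed, and its entry is at least
\[
c_{ij'}(\mu)-2Gr_1\zeta-\nu_iG_i^2\ge c_{ij}(\mu)+\gamma_i/2-2Gr_1\zeta.
\]
This exceeds the deleted entry. So $H=H'$ at $y$. Since $H\ge H'$, the two envelopes have the same proximal point, value, and gradient. The auxiliary and true runs therefore coincide on the event \eqref{good}.

At least $M/2$ vectors remain unrevealed. If $\|\hat x\|\le2r_0$, then \eqref{displacement} and \eqref{good} give a squared error of at least $\frac M2(Z-2r_0\zeta)_+^2$. If $\|\hat x\|>2r_0$, the error exceeds $r_0\ge\|x(T)\|\ge\sqrt MZ$. Taking $\zeta$ small and then $d$ large, and averaging over the family, proves the lemma.
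\end{proof}

Against a deterministic algorithm, all unobserved windows can push the flow in the same direction. Define
\[
\kappa=\min\Bigl\{1,\ \frac{\alpha}{\mu_0}\,\frac{\int_{t_0}^T\sqrt{|\dot\mu|}\,dt}{\max_{[t_0,T]}\sqrt{|\dot\mu|}}\Bigr\}.
\]
Thus $\kappa=1$ once the schedule varies over an effective duration of at least $\mu_0/\alpha$.

\begin{lemma}\label{lowerD}
Let $n$ be even, and divide $[t_0,T]$ into $n$ windows with equal integrals of $\sqrt{|\dot\mu|}$. Suppose that $|\dot\mu|$ varies by a factor of at most $4$ on each window, and that $r^2:=\cB/(10\kappa n)\le2\beta\mu_0^2/\alpha$. Then every deterministic algorithm with at most $n/2$ queries has error at least $\sqrt{\kappa\cB/n}/405$ on some instance with $d=1$. This remains true if a query at $\mu$ returns the entire function $\hh(\cdot,\mu)$.
\end{lemma}
\begin{proof}
Each window has $\int_{I_i}\sqrt{\beta|\dot\mu|}\,dt=\sqrt{\cB}/n$. Hence
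\[
\bar\Delta_i|I_i|\ge\frac{\cB}{80n^2},\qquad
\bar\Delta_i\le\frac{\sqrt{\cB}\max\sqrt{\beta|\dot\mu|}}{20n}\le\frac{\alpha r^2}{2\mu_0}.
\]
Let $\varphi$ be the odd function with $\varphi'(x)=\frac12\min\{1,(2-|x|)_+\}$, so that $|\varphi|\le1$. For $S\subset\{1,\dots,n\}$, define
\[
\hh_S(x,\mu)=\max_{0\le u\le\sqrt{\alpha\beta/2}}\Bigl\{u(|x|-r)-\frac{\mu+\mu_0}{\alpha}u^2\Bigr\}+\sum_{i\in S}\bar\Delta_i\chi_i(\mu)\varphi(x/r)-\frac{\beta\mu}4.
\]
The first term vanishes for $|x|\le r$. Its second derivative lies between $0$ and $\alpha/(2\mu+2\mu_0)$, and equals the latter for $r<|x|<2r$ by the assumption on $r$. The second derivative of the sum vanishes unless $r\le|x|\le2r$ and $\mu\le\mu_0$, and its modulus is at most $\alpha/(4\mu_0)$. Thus $\hh_S(\cdot,\mu)$ is convex and $(\alpha/\mu)$-smooth. The $\mu$-derivatives of the first two terms lie in $[-\beta/2,0]$ and $[-\beta/4,\beta/4]$. So Definition~\ref{smoothing} holds, and $0$ minimizes the limit.

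Run the algorithm on $\hh_\emptyset$, whose flow stays at $0$. Let $S$ consist of the indices $i$ for which $\chi_i$ vanishes at every queried $\mu$. Then $|S|\ge n/2$, and the algorithm has the same output on $\hh_S$. On $[-r,r]$, the flow of $\hh_S$ has velocity $-\frac1{2r}\sum_{i\in S}\bar\Delta_i\chi_i\le0$. Therefore
\[
-x(T)\ge\min\Bigl\{r,\frac{\cB}{640nr}\Bigr\}=\frac{\kappa r}{64}.
\]
One of the two errors is at least $\kappa r/128\ge\sqrt{\kappa\cB/n}/405$.
\end{proof}

\subsection{Arbitrary Schedules}
\begin{theorem}\label{general}
There is an absolute constant $c>0$ such that, for every schedule and all $L,R\ge0$,
\begin{gather*}
c\cA\le\liminf_{\eps\to0}\eps\Nr(\eps)\le\limsup_{\eps\to0}\eps\Nr(\eps)\le6\cA,\\
c\kappa\cB\le\liminf_{\eps\to0}\eps^2\Nd(\eps)\le\limsup_{\eps\to0}\eps^2\Nd(\eps)\le2\cB.
\end{gather*}
The deterministic upper bound is attained by the forward Euler scheme.
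\end{theorem}
\begin{proof}
For the first line, use $n$ intervals with equal integrals of $(|\dot\mu|/\mu)^{1/3}$. For the second, use equal integrals of $\sqrt{|\dot\mu|}$. In both cases $s_k=\mathcal{O}(1/n)$. By \eqref{apriori} and the discrete Gronwall inequality, the gradients along the Euler scheme and along (R) are bounded independently of $n$ and of the instance. All remainders below are therefore uniform over instances.

Inequality \eqref{gap}, applied to a tangent of $\hh(\cdot,\mu_k)$, gives $\|\nabla\hh(x,\mu(t))-\nabla\hh(x,\mu_k)\|^2\le2\alpha\delta_k/\mu_{k+1}$ on the $k$th interval. Hence $\Gamma_k\le4\alpha\delta_k/\mu_{k+1}+\mathcal{O}(n^{-2})$. For large $n$, steps (R) and \eqref{R1} give
\[
\EE\|E_n\|^2\le8\sum_k\frac{\alpha\delta_ks_k^2}{\mu_{k+1}}+\mathcal{O}(n^{-3})=(8+o(1))\frac{\cA^2}{n^2}
\]
with $2n+1$ evaluations. Conversely, apply Lemma~\ref{lowerR} to the same intervals with $\Delta_i=\bar\Delta_i$. For large $n$, all $m_i$ equal $1$ and $Z^2\ge c\cA^2/n^3$. Thus $n/2$ queries leave a root-mean-square error of at least $c\cA/n$.

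For the Euler step $x_{k+1}=x_k-s_k\nabla\Phi_k(x_k)$, apply \eqref{compare} with the tangent of $\Phi_k$ at $x_k$. This gives
\[
\|E_n\|^2\le2\sum_ks_k\delta_k+\mathcal{O}(n^{-2})=(2+o(1))\frac{\cB}n.
\]
The hypotheses of Lemma~\ref{lowerD} hold for all large even $n$, which gives the remaining bound.
\end{proof}

\begin{example}
For $\mu(t)=\mu_0e^{-\gamma(t-t_0)}$, one has $\cA=\sqrt{\alpha\beta\gamma}\,(T-t_0)^{3/2}$. In general, H\"older's inequality gives $\cA\le(T-t_0)\sqrt{\alpha\beta\log(\mu_0/\mu(T))}$, with equality for exponential schedules. Multiplying a schedule by a constant changes its stiffness but leaves $\cA$ unchanged.
\end{example}

\section{Comparison of Continuous Time and Evaluation Count}\label{comparison}
Theorem~\ref{general} fixes the horizon and lets the stepsize vanish, so that stiffness eventually disappears. This section gives bounds that are uniform in the horizon. It assumes
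\begin{equation}\tag{P}
\mu(t)=\mu_0(t/t_0)^{-p},\qquad p>0,\qquad t_0=\mu_0/\alpha,\qquad T\ge2t_0,\qquad L\le\alpha/\mu_0.
\end{equation}
Up to constants and the choice of the time origin, these are the schedules that \cite[Section 5]{TNT} associates with $\mu_k=\mu_0(k+1)^{-\gamma}$, where $0<\gamma<1$ and $p=\gamma/(1-\gamma)$. Put $Q=\beta T\mu(T)$. Integration over $[T/2,T]$ shows that $Q\le2D^2$.

The proofs measure time in units of $t_0$, the parameter in units of $\mu_0$, values in units of $\beta\mu_0$, and lengths in units of $\sqrt{\beta\mu_0t_0}$. This preserves the flow and the evaluation count. In these \emph{normalized units},
\[
\alpha=\beta=\mu_0=t_0=1,\qquad L(t)\le2t^p,\qquad Q=T^{1-p},\qquad 1+R^2\le CD^2.
\]

\subsection{Error on a Graded Grid}
\begin{proposition}\label{grid}
Assume (P) in normalized units. Let $0<\eta\le c\sqrt Q$ and $\omega\ge0$, and put
\[
\psi(t)=\eta^{-1}\sqrt{T/t}+\omega t^{-(1+p)/2},\qquad \cR=\frac{\eta^2(1+R^2)}T+\frac{\eta^4D^2}{Q^2}.
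\]
Use $N=\lceil\int_1^T\psi\,dt\rceil$ steps with equal integrals of $\psi$, and take $L_k=2t_{k+1}^p$.
\begin{enumerate}
\item[(a)] With steps (S) only, $\max_k\|E_k\|^2\le C(\eta^2+\sum_ks_k\delta_k+\cR)$ and $F(x_N)-F^*\le CD^2/T$.
\item[(b)] With steps (R) while $L_ks_k\le1/4$ and steps (S) afterwards, $\max_k\EE\|E_k\|^2\le C(\eta^2+\cR)$.
\item[(c)] If $\hh$ is jointly convex in $(x,\mu)$, then steps (S) give $\max_k\|E_k\|^2\le C\cR$.
\end{enumerate}
\end{proposition}
\begin{proof}
The constants $C$ below do not depend on the small constant $c$.

\emph{The grid.} Each step carries an integral of $\psi$ between $1/2$ and $1$. Also $t\psi(t)\ge1/c$ and $|t\psi'(t)|\le(1+p)\psi(t)$. It follows that $\log(t_{k+1}/t_k)\le c$, that $s_k\asymp1/\psi(t_k)$, and that
\begin{equation}\label{sizes}
\tau_k\le C\bigl(\eta\sqrt{t_k/T}+\eta^2t_k^{1+p}/T\bigr)\le Cc\,t_k,\qquad \sum_kL_ks_k^2\delta_k\le C\eta^2.
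\end{equation}
By the mean value theorem, each of the sequences $t_k$, $s_k$, $L_k$, $\delta_k$ has consecutive ratios $1+\mathcal{O}(s_{k-1}/t_k)$. The same holds for their sums, products, and fixed powers. For small $c$, this gives $s_k\le2s_{k-1}$ and $\tau_k-\tau_{k-1}\le s_{k-1}/2$. Summation by parts will be used in the following form: if $b_k\ge0$ and $0\le w_k\le(1+Cs_{k-1}/t_k)w_{k-1}$, then
\begin{equation}\label{parts}
\sum_{k=0}^{N-1}w_k(b_k-b_{k+1})\le w_0b_0+C\sum_{k=1}^{N-1}\frac{s_{k-1}}{t_k}w_{k-1}b_k.
\end{equation}

\emph{Accumulated error.} Consider (a) and (b) first. Let $J$ be the number of steps (R), so that $e_k=0$ for $k\le J$. Define
\[
\cE=\EE\Bigl[\sum_{k<J}2s_k^2\Gamma_k+\sum_{k\ge J}s_k(a_k+e_k+3\delta_k)\Bigr]<\infty.
\]
By \eqref{S2} and \eqref{R1}, this number bounds $\max_k\EE\|E_k\|^2$. It also bounds $\EE\sum_{k<N}s_ke_k$. Multiplying \eqref{S1} by $\tau_k$ gives
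\[
s_ka_k\le\tau_k(e_k-e_{k+1})+\tau_k\delta_k+\tfrac12\tau_k^2P_k.
\]
Since $e_J=0$, $e_{k+1}\le a_k$, and $\tau_{k+1}-\tau_k\le s_k/2$, the first terms on the right sum to at most $\frac12\sum_{k\ge J}s_ka_k$. Consequently,
\begin{equation}\label{sumS}
\sum_{k\ge J}s_k(a_k+e_k)\le3\sum_{k\ge J}s_ka_k\le\sum_{k\ge J}\bigl(6\tau_k\delta_k+3\tau_k^2P_k\bigr).
\end{equation}
For $k<J$ and any $C_1\ge4$, inequality \eqref{R2} gives
\[
2s_k^2\Gamma_k\le4C_1L_ks_k^2\delta_k+C_1L_ks_k^3P_k.
\]
Put $w_k=C_1L_ks_k^3$ for $k<J$ and $w_k=3\tau_k^2$ for $k\ge J$. If $0<J<N$, then $L_{J-1}s_{J-1}\asymp1$, so a constant $C_1$ can be chosen with $w_J\le w_{J-1}$. Thus \eqref{parts} applies, and $w_k\le C\tau_k^2$. Writing $S_r=\sum_{k=1}^Ns_{k-1}t_k^r\|g_k\|^2$ and using \eqref{sizes} gives
\begin{equation}\label{error}
\cE\le CW+C\frac{\eta^2}T\bigl(\|g_0\|^2+\EE S_0\bigr)+C\frac{\eta^4}{T^2}\EE S_{1+2p}.
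\end{equation}
Here $W=\eta^2+\sum_ks_k\delta_k$ in (a). In (b), $W=\eta^2$, because $L_ks_k$ increases and hence $\tau_k\le5L_ks_k^2$ for $k\ge J$.

\emph{Energy.} By \eqref{apriori} and \eqref{gap}, $U_0+\|g_0\|^2\le C(1+R^2)$. Let $r\in\{0,1+2p\}$. Multiply \eqref{S3} or \eqref{R3} by $t_{k+1}^r$ and sum. The coefficient of $L_ks_k^2P_k$ drops from $6$ to $1/2$ at $k=J$, so \eqref{parts} applies again. It bounds the terms containing $P_k$ by $C\|g_0\|^2+CcS_r$. For small $c$, it follows that
\begin{equation}\label{energy}
T^rU_N+\tfrac14S_r\le C(1+R^2)+C\sum_kt_k^r\delta_k+Cr\sum_ks_kt_k^{r-1}U_k.
\end{equation}
The case $r=0$ gives $S_0\le C(1+R^2)$. For $r=1+2p$, the inequality $\ell_k(x^*)\le F^*$ gives
\[
U_k\le e_k+\mu_k+\|g_k\|\,\|x_k-x^*\|.
\]
The term $k=0$ of the last sum in \eqref{energy} is at most $C(1+R^2)$. By Young's inequality, the remaining products contribute at most $\frac18S_r+C\sum_ks_kt_k^{2p-1}\|x_k-x^*\|^2$. Moreover, $\EE\|x_k-x^*\|^2\le4D^2+2\cE$ and $\sum_k(t_k\delta_k+s_k\mu_k)\le CD^2$. Therefore
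\[
\EE\bigl[T^{1+2p}U_N+S_{1+2p}\bigr]\le CT^{2p}(D^2+\cE).
\]
Substitution into \eqref{error} gives $\cE\le C(W+\cR)+C\eta^4Q^{-2}\cE$. The last term is absorbed for small $c$, which proves the error bounds in (a) and (b). Since $W+\cR\le CD^2$, it also follows that $U_N\le CD^2/T$ in (a).

\emph{Joint convexity.} In Lemma~\ref{stepS}, now take tangents of $\FF$ in both variables. The averaged minorants $\ell_k(x,\mu)$ have $\mu$-slopes $q_k\in[-1,0]$. Evaluate them at $(x_k,\mu_k)$ and $(x_{k+1},\mu_{k+1})$, and put $b=(\FF-\hat\ell)(x_k,\mu_k)$. Inequalities \eqref{upper} and \eqref{S3} are unchanged. Inequality \eqref{difference}, and hence \eqref{S1}, holds with
\[
a_k=e_k+\delta_k'+\tfrac12\tau_kP_k,\qquad \delta_k'=\delta_k(q_k-q_{k+1})/\lambda_k.
\]
Let $\bar\mu$ be the piecewise linear interpolant of the schedule. On the $k$th step, $0\le\bar\mu-\mu\le Cs_k^2t_k^{-2-p}$. By joint convexity, the mean of $\FF-\ell_{k+1}$ along $(z(t),\bar\mu(t))$ is at most $(a_k+e_k)/2$. Using $\ell_{k+1}(\cdot,\bar\mu(t))$ in \eqref{compare} thus replaces the increment in \eqref{S2} by $s_k(a_k+e_k)+Cs_k^3t_k^{-2-p}$.

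Define $\cE$ as the sum of these increments. Inequality \eqref{sumS} holds with $\delta_k'$ in place of $\delta_k$. Apply \eqref{parts} with $b_k=1+q_k\in[0,1]$ and $w_k=\tau_k^2\delta_k/s_k$. By \eqref{sizes},
\[
\sum_k\bigl(6\tau_k\delta_k'+Cs_k^3t_k^{-2-p}\bigr)\le C\tau_0^2+C\sum_ks_k\tau_k^2t_k^{-2-p}\le C\Bigl(\frac{\eta^2}T+\frac{\eta^4}Q\Bigr)\le C\cR.
\]
So \eqref{error} holds with $W=\cR$, and the energy argument proves (c).
\end{proof}

\subsection{Optimal Relationship between Timeline and Evaluation Count}
\begin{theorem}\label{power}
Assume (P) and $R^2\le\beta\mu_0T$. There is $c>0$, depending only on $p$, such that for $0<\eps\le cQ/D$,
\[
\Nr(\eps)\asymp\frac{\sqrt{\alpha\beta}\,T}{\eps},\qquad
\Nd(\eps)\asymp\frac{\sqrt{\alpha\beta}\,T}{\eps}+\frac{\cB}{\eps^2}.
\]
The implied constants depend only on $p$.
\end{theorem}
\begin{proof}
Use normalized units. The hypotheses give $R^2\le T$ and $\eps\le c\sqrt{2Q}$.

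For the upper bounds, let $\eta$ be a small constant multiple of $\eps$. Then $\cR\le C\eta^2$. Proposition~\ref{grid}(b) with $\omega=0$ reaches error $\eps$ with at most $CT/\eps$ evaluations. In Proposition~\ref{grid}(a), take $\omega=\sqrt{\cB}/\eta^2$. Then
\[
\sum_ks_k\delta_k\le\frac C\omega\int_1^Tt^{-(1+p)/2}dt\le C\eta^2,\qquad N\le C\Bigl(\frac T\eps+\frac{\cB}{\eps^2}\Bigr).
\]

For the randomized lower bound, divide $[T/2,T]$ into $n$ equal windows and take $\Delta_i=\bar\Delta_i$. In Lemma~\ref{lowerR},
\begin{equation}\label{windows}
|I_i|\asymp\frac Tn,\qquad \nu_i\asymp T^{-p},\qquad \bar\Delta_i\asymp\frac{T^{-p}}n,\qquad nm_i\asymp M\asymp M_n:=n+\sqrt{nT^{1+p}}.
\end{equation}
Thus $Z^2\asymp T^2/M_n^3$. There is therefore a constant $c_1$ such that $c_1M_n$ queries leave a root-mean-square error of at least $c_1T/M_n$. Since $T/M_1\asymp\sqrt Q$, this error exceeds $\eps$ for $n=1$ when $c$ is small. Take the largest $n$ for which it does. As $M_{n+1}\le2M_n$, this $n$ has $M_n\asymp T/\eps$. The randomized lower bound follows, and it also applies to $\Nd$.

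It remains to obtain the term $\cB/\eps^2$. The Cauchy--Schwarz inequality gives $\cB\le T$. For any fixed $c_2>0$, this term is therefore at most a constant multiple of $T/\eps$ unless $\eps\le c_2$. In the latter case, choose the largest even $n$ with $\sqrt{\kappa\cB/n}/405>\eps$. Since $T\ge2$, both $\kappa$ and $\cB$ are bounded below by constants. For small $c_2$, it follows that $n\asymp\cB/\eps^2$ and that $r\asymp\eps$ in Lemma~\ref{lowerD}. On each window of that lemma,
\[
\int_{I_i}\sqrt{|\dot\mu|}\,dt=\frac{\sqrt{\cB}}n\le C\eps^2\le Cc_2\min\{1,\sqrt Q\},\qquad t\sqrt{|\dot\mu(t)|}\ge\sqrt p\,\min\{1,\sqrt Q\}.
\]
Every window thus has logarithmic length at most $Cc_2$. For small $c_2$, both hypotheses of Lemma~\ref{lowerD} hold, and $\Nd(\eps)>n/2$.
\end{proof}

\begin{remark}
Under (P), $\cA\asymp\sqrt{\alpha\beta}\,T$, so the two orders are $\cA/\eps$ and $\cA/\eps+\cB/\eps^2$. If $p<1$ and $R^2\le Q$, then $D^2\asymp Q$. The theorem then covers all $\eps\le cD$, while for $\eps\ge3D$ the output $x_0$ needs no evaluation. Up to constants, this is the entire nontrivial range of accuracies.
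\end{remark}

\begin{example}
Take $p=1$, which corresponds to $\mu_k\propto k^{-1/2}$, and fix $R$ in normalized units. Then $Q=1$, $D^2=R^2+\log T$, and $\cB=\log^2T$. For large $T$ and $\eps=1/\log T$, the optimal cost has order $T\log T$, whereas the grid of \cite{TNT} has order $T^2$ steps. By Proposition~\ref{grid}(a), the scheme (S) stays within $\eps$ of the flow at all grid points and ends with objective gap $\mathcal{O}(N^{-1}\log^2N)$. The bound for the Euler scheme in \cite{TNT} is $\mathcal{O}(N^{-1/2}\log N)$. Objective rates of order $1/N$ are already known for accelerated smoothing methods \cite{Ne05}. The point here is that nearly the same rate is obtained while following the first-order flow.
\end{example}

\subsection{Jointly Convex Approximations}
The square-root, Huber, and log-sum-exp approximations in \cite{TNT} all have the form $\mu\phi(x/\mu)$ with convex $\phi$. They are therefore jointly convex in $(x,\mu)$, as are their nonnegative sums and affine compositions in $x$.

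\begin{theorem}\label{joint}
Assume (P) and $R^2\le\beta\mu_0t_0$, and restrict the instances to jointly convex $\hh$. If $\sqrt Q\,t_0/T\le\eps\le c\sqrt Q$, then
\[
c\,\frac{\sqrt{\alpha\beta}\,T}{Q^{1/4}\sqrt\eps}\le\Nr(\eps)\le\Nd(\eps)\le C\Bigl(\frac{D^2}Q\Bigr)^{1/4}\frac{\sqrt{\alpha\beta}\,T}{Q^{1/4}\sqrt\eps}.
\]
Here $D^2/Q\asymp1$ for $p<1$, and $D^2/Q\asymp\log(T/t_0)$ for $p=1$.
\end{theorem}
\begin{proof}
Use normalized units. In Proposition~\ref{grid}(c), take $\omega=0$ and let $\eta^2$ be a small constant multiple of $\eps Q/D$. Since $R\le1$ and $\sqrt Q/T\le\eps$, the remainder $\cR$ is at most a small multiple of $\eps^2$. The cost $CT/\eta$ is the asserted upper bound.

For the lower bound, use the windows in \eqref{windows} with $\Delta_i=c_1T^{-p}/n^2$. These heights are admissible for small $c_1$, and the chain rule gives $|\Delta_i\chi_i''(\mu)|\le Cc_1T^p$. Choose a convex $C^1$ function $\pi$ on $[0,\infty)$ with $\pi(0)=0$, $-1/4\le\pi'\le0$, and
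\[
\pi''=\frac{T^p}{4(2^p-1)}\quad\text{on }\bigl(T^{-p},(T/2)^{-p}\bigr).
\]
For small $c_1$, each $c_{ij}+\pi$ is convex, so $H+\pi$ is jointly convex. Since $\|x-y\|^2/\mu$ is jointly convex, so is $\hh+\pi$. By \eqref{dmu}, it satisfies Definition~\ref{smoothing}. Adding the known function $\pi$ changes neither the flow nor the information in a query.

For $n\le T^{1+p}$, one has $M\asymp\sqrt{nT^{1+p}}$ and $MZ^2\asymp Q/n^2$. Let $n$ be the integer part of a small constant multiple of $\sqrt Q/\eps$. The range of $\eps$ gives $1\le n\le T$. Lemma~\ref{lowerR} then yields $\Nr(\eps)>M/2\ge cTQ^{-1/4}\eps^{-1/2}$.
\end{proof}

\section{Concluding Remarks}
This paper measured the smoothing gradient flow by the cost of its best possible integrator. Two functionals of the schedule govern that cost: $\cA$ for all algorithms, and $\cB$ in addition for deterministic ones. For power-law schedules in the range of Theorem~\ref{power}, the resulting orders are exact and uniform in the horizon. The expectation that elaborate integration cannot improve on the forward Euler scheme is correct for deterministic methods in the limit of high accuracy, provided the grid is adapted to the schedule. It fails on long horizons and for randomized methods.

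The randomized lower bounds use large dimension, and the sharp randomized cost in a fixed dimension is not determined here. For $p\ge1$, the accuracies between $Q/D$ and $D$ also lie outside Theorem~\ref{power}.

\end{document}
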